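# THE EIGENVALUES NEAR THE SPECTRAL RADIUS OF A NONNEGATIVE TENSOR AND THE CONVERGENCE OF THE COLLATZ METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the eigenvalues of a weakly irreducible nonnegative tensor of order $m\ge3$ and dimension $n\ge2$ that lie within a given distance of its spectral radius. The count is a weighted sum of lattice indices, and it is exact up to a change of the distance by a factor depending only on $m$ and $n$. No symmetry is assumed. We then show that the Collatz method of Ng, Qi, and Zhou has convergence factor at most $1-c\gamma$, where $\gamma$ is the relative distance from the spectral radius to the rest of the spectrum and $c>0$ depends only on $m$ and $n$. We give an explicit $c$, exponentially small in $n$, and prove that exponential dependence is unavoidable. For odd $m$, with another constant, only real eigenvectors need be considered. This is a quantitative form of a conjecture of Ng, Qi, and Zhou, which fails for even $m$.

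**Key words.** nonnegative tensor, spectral gap, Collatz method, resultant, chip-firing

**AMS subject classifications.** 15A18, 15A69, 65F15

## 1. Introduction

Let $\mathcal A=(A_{i_1\dots i_m})$ be a nonnegative tensor of order $m\ge3$ and dimension $n\ge2$. Throughout, $d=m-1$ and $N=nd^{n-1}$. For $x\in\mathbb C^n$ put
$$(\mathcal Ax^d)_i=\sum_{i_2,\dots,i_m}A_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad x^{[d]}=(x_1^d,\dots,x_n^d)^T.$$

**Definition 1.1** (see [13, 16]). A number $\lambda$ is an *eigenvalue* of $\mathcal A$, with *eigenvector* $x\ne0$, if $\mathcal Ax^d=\lambda x^{[d]}$.

The eigenvalues are the roots of the resultant of $\lambda x^{[d]}-\mathcal Ax^d$, which has degree $N$ in $\lambda$. We list them with multiplicity as $\lambda_1,\dots,\lambda_N$.

The tensor is *weakly irreducible* if the digraph with arcs $i_1\to i_k$, for $A_{i_1\dots i_m}>0$ and $k\ge2$, is strongly connected. Tensors that are irreducible in the sense of [2, 15] have this property. For a weakly irreducible tensor, the spectral radius $\rho=\lambda_1$ is an eigenvalue with a positive eigenvector $u$ [2, 11].

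To compute $\rho$, Ng, Qi, and Zhou [15] extended the method of Collatz. Starting from $x^{(0)}>0$, they take $x^{(k+1)}$ to be the normalization of $(\mathcal A(x^{(k)})^d)^{[1/d]}$. The least and greatest of the ratios $(\mathcal A(x^{(k)})^d)_i/(x_i^{(k)})^d$ are monotone bounds for $\rho$. In logarithmic coordinates, the derivative at $u$ of the unnormalized iteration is the irreducible stochastic matrix
$$J_{ij}=\frac{u_j}{d\rho u_i^d}\,\frac{\partial(\mathcal Ax^d)_i}{\partial x_j}\Big|_{x=u}.$$
The *convergence factor* $\theta$ is the largest modulus of an eigenvalue of $J$ other than $1$.

**Theorem 1.2** (see [11]). *Let $\mathcal A$ be weakly irreducible with $\theta<1$. For every $x^{(0)}>0$, the iterates converge to the normalized vector $u$, and $\limsup_k\|x^{(k)}-u\|^{1/k}\le\theta$.*

For matrices, $\theta$ can be read from the spectrum. For tensors, the eigenvalues of $\rho J$ need not be eigenvalues of $\mathcal A$, and the convergence criteria of [3, 11, 12] are stated in terms of primitivity instead. Ng, Qi, and Zhou proposed a spectral criterion. They conjectured [15, section 5] that, for an irreducible tensor with $m>2$, both bounds converge to $\rho$ whenever $\rho$ is *real geometrically simple*, meaning that its real eigenvectors are the multiples of $u$. They noted that this fails for $m=2$.

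We study the quantitative question behind this conjecture: how does the isolation of $\rho$ control $\theta$? Define
$$\nu(r)=\#\{k:|1-\lambda_k/\rho|\le r\},\qquad \gamma=\min_{k\ge2}|1-\lambda_k/\rho|.$$
Let $\gamma_{\mathbb R}$ be the least value of $|1-\lambda/\rho|$ over eigenvalues having a real eigenvector that is not a multiple of $u$. For weakly irreducible tensors we prove the following.

1. The whole function $\nu$ is given by a combinatorial formula, up to a factor in $r$ that depends only on $m$ and $n$ (Theorem 3.2).
2. Some disc about $\rho$ of relative radius $O_{m,n}(1-\theta)$ contains a number of eigenvalues divisible by $m-1$. For odd $m$ it follows that $\gamma_{\mathbb R}=O_{m,n}(1-\theta)$ (Theorem 4.2).
3. For every $m\ge3$, we have $1-\theta\ge\gamma/(68n^8d^{2n-1})$ (Theorem 4.5). An exponential loss in $n$ is necessary, even for positive tensors (Theorem 5.1).

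The gap $\gamma$ measures distance, so other eigenvalues of modulus $\rho$ are allowed. Statement 3 therefore has no analogue for matrices. We know of no earlier bound on $\theta$ in terms of the spectrum of a general nonnegative tensor.

The closest work concerns $\nu(0)$. For symmetric tensors, Fan, Bao, and Huang [8] counted the eigenlines of $\rho$ by a Smith normal form. Fan [7] used the Poisson formula to show that the multiplicity of $\rho$ is at least the number of its eigenlines; see [6] for more on multiplicities. For matrices, the orders of magnitude of the eigenvalues near $\rho$ belong to the theory of metastable Markov chains [9, Chapter 6], and Mehta and Schulman [14] compare the gap with edge expansion.

Our main tool is a random chip-firing game. Its commuting matrices are of the kind used for stochastic sandpiles by Dhar [5] and by Sadhu and Dhar [17].

Section 2 relates this game to the characteristic polynomial. Section 3 counts eigenvalues, and section 4 treats the Collatz method. Section 5 gives examples, and section 6 contains final remarks.

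## 2. Chip-firing and the characteristic polynomial

Write $\circ$ for the entrywise product and $\mathbf 1$ for the vector of ones. We replace $\mathcal A$ by the map
$$F_i(x)=\frac{(\mathcal A(u\circ x)^d)_i}{\rho u_i^d}=\sum_{|\beta|=d}a_{i\beta}x^\beta .$$
This divides the eigenvalues by $\rho$, and it preserves multiplicities and the reality of eigenvectors. The map is *stochastic*: $a_{i\beta}\ge0$ and $F(\mathbf 1)=\mathbf 1$. Moreover $J_{ij}=\sum_\beta a_{i\beta}\beta_j/d$.

In this section $F$ is any stochastic map, with $J$ given by the last formula. When $J$ is irreducible, $\pi$ denotes its stationary distribution. Put
$$\chi_F(z)=\operatorname{Res}(x^{[d]}-zF)=\prod_{k=1}^N(1-\lambda_kz),\qquad g(s)=(I-(1-s)J)^{-1}.$$
Thus $g(s)$ is the Green function of the chain $J$, killed with probability $s$ before each step. In particular $g_{ji}\le g_{ii}$ and $g_{ii}\ge1$.

For an index set $C$, let $F_C$ consist of the components in $C$, with the other variables set to zero. Let $J_C$ be the corresponding principal submatrix. By the arithmetic–geometric mean inequality, an eigenpair of $F_C$ satisfies
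$$|\lambda|\,|x|^{[d]}\le J_C|x|^{[d]},\qquad\text{so}\qquad|\lambda|\le\rho(J_C).\tag{2.1}$$
The formula for block triangular resultants [18] gives
$$\chi_F=\prod_C\chi_{F_C}^{\,d^{\,n-|C|}},\tag{2.2}$$
where $C$ runs over the strong components of the digraph of $J$.

Call the index $n$ the *sink*, set $x_n=1$, and let $F'$ and $J'$ be the restrictions to the other indices. Regard $\alpha\in\mathbb N^{n-1}$ as a configuration of chips. It is *stable* if every $\alpha_i<d$. To *fire* $i$, remove $d$ chips from $i$ and add the configuration $\beta$ with probability $a_{i\beta}$. Chips sent to the sink are discarded. To *stabilize*, repeatedly fire the least index holding at least $d$ chips. Let
$$Q_z=\mathbb C[x_1,\dots,x_{n-1}]/(x_i^d-zF_i:\ i<n).$$

**Lemma 2.1.** *Let $0<z<1$, or let $z=1$ and $J$ be irreducible. The stable monomials form a basis of $Q_z$. Let $M_\phi(z)$ be the matrix of multiplication by a monomial $\phi$, acting on row vectors. These matrices commute, are nonnegative and continuous in $z$, and have row sums at most $1$, with equality at $z=1$. With $G(z)=z\sum_\beta a_{n\beta}M_{x^\beta}(z)$,*
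$$\chi_F(z)=\chi_{F'}(z)^d\det(I-G(z)),\qquad\chi_{F'}(z)\neq0.\tag{2.3}$$
*The eigenvalues of $G(z)$ are the values of $zF_n$ at the zeros of the defining ideal, counted with multiplicity.*

*Proof.* By (2.1), $\chi_{F'}(z)\ne0$. The Poisson formula and the eigenvalue theorem for multiplication maps [4, Chapters 3 and 4] give $\dim Q_z=d^{n-1}$, formula (2.3), and the last assertion.

Let $T$ be the number of firings needed to stabilize $\alpha$, and let $\xi$ be the final configuration. Only finitely many configurations can occur, since the number of chips never increases. If $J$ is irreducible and $h=(I-J')^{-1}\mathbf 1$, each firing lowers $\sum\alpha_ih_i$ by $d$ in expectation, so $T<\infty$ almost surely. In both cases the defining relations give
$$x^\alpha=\mathbb E[z^Tx^\xi;\,T<\infty]\quad\text{in }Q_z.$$
The $d^{n-1}$ stable monomials therefore span $Q_z$, and the remaining claims follow. ∎

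The next lemma bounds the sensitivity of $\chi_F$ by means of the $n\times n$ matrix $J$.

**Lemma 2.2.** *For $0<s<1$ and $z=1-s$,*
$$0\le-\frac{\partial\log\chi_F(z)}{\partial a_{i\beta}}\le2N\,g_{ii}(s).$$

*Proof.* Take $i=n$ as the sink. Neither $Q_z$ nor $F'$ depends on $a_{n\beta}$. By (2.3), the quantity to be estimated is $z\operatorname{tr}(M_{x^\beta}(I-G)^{-1})$. It lies between $0$ and $d^{n-1}U$, where $U$ is the largest row sum of $z(I-G)^{-1}$.

Start at the stable configuration indexing that row. Alternately fire the sink, which has an unlimited supply of chips, and stabilize. Then
$$U=\mathbb E\sum_{t\ge1}z^t\,1\{\text{firing number }t\text{ is at }n\}.$$
Put $h_j=g_{jn}(s)$. Then $0\le h_j\le h_n$ and $h-Jh=e_n-sJh$. Let $\Phi_t$ be the value of $\sum_{j<n}\alpha_j(h_n-h_j)$ after $t$ firings. There are never more than $nd$ chips outside the sink, so $0\le\Phi_t\le ndh_n$. A firing at $j$ changes $\Phi$ in expectation by
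$$d(h-Jh)_j\ge d(\delta_{jn}-sh_n).$$
Summation by parts now gives
$$d(U-h_n)\le\mathbb E\sum_{t\ge1}z^t(\Phi_t-\Phi_{t-1})\le ndh_n.$$
Hence $U\le(n+1)h_n\le2nh_n$. ∎

A strong component $C$ is *closed* if no arc leaves it. For such a component, let $\iota(C)$ be the index in $\{v\in\mathbb Z^C:\sum v_i=0\}$ of the lattice generated by
$$\beta-de_i\qquad(i\in C,\ a_{i\beta}>0).$$
The index is finite, because the real span of these vectors contains the rows of $J_C-I$.

For irreducible $J$, the inequality "at least" in the next lemma is due to Fan [7], who conjectured equality for hypergraphs. We need equality and include a proof.

**Lemma 2.3.** *The eigenvalue $1$ of $F$ has multiplicity $\sum_{C\text{ closed}}d^{\,n-|C|}\iota(C)$. If $J$ is irreducible, every eigenvector for $1$ has coordinates of equal modulus.*

*Proof.* A component that is not closed has $\rho(J_C)<1$. By (2.1) and (2.2), we may assume that $J$ is irreducible. The case of one index is trivial.

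If $F(y)=y^{[d]}$, then (2.1) makes $|y|$ constant. Equality in the triangle inequality then gives
$$y^\beta=y_i^d\quad\text{whenever }a_{i\beta}>0.\tag{2.4}$$
Thus the eigenvectors with $y_n=1$ are the characters of a group of order $\iota$.

The system $x_i^d=zF_i$ $(i<n)$ has the invertible Jacobian $d(I-J')$ at $x=\mathbf 1$, $z=1$. Let $x(z)$ be the resulting analytic solution, and put $\psi(z)=zF_n(x(z))$. Differentiating the equations and summing with weights $\pi_i$ gives
$$\psi(1)=1,\qquad\psi'(1)=1/\pi_n.\tag{2.5}$$
By (2.4), the $\iota$ points $y\circ x(z)$ are simple zeros of the system for $z$ near $1$, and $zF_n=\psi(z)$ at each of them. At $z=1$ they are the only zeros with $F_n=1$. So $G(z)$ has the eigenvalue $\psi(z)$ with multiplicity $\iota$, and its other eigenvalues stay away from $1$ as $z\uparrow1$. Now use (2.3) and (2.5). ∎

**Lemma 2.4.** *Let $J$ be irreducible. An eigenvector of the form $x_i=e^{v_i/d}$, with $v_i\in\mathbb C$ and $|v_i|\le1/5$, is a multiple of $\mathbf 1$.*

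*Proof.* Put $X_{i\beta}=\sum_j(\beta_j/d)(v_j-v_i)$. The eigenvalue equation reads
$$\lambda-1=(Jv-v)_i+\sum_\beta a_{i\beta}\bigl(e^{X_{i\beta}}-1-X_{i\beta}\bigr).$$
The last sum has modulus at most $\sum_\beta a_{i\beta}|X_{i\beta}|^2\le\sum_jJ_{ij}|v_j-v_i|^2$. Multiply by $\pi_i\overline{(v_i-\pi\cdot v)}$, sum over $i$, and take real parts. We obtain
$$0\le\left(-\tfrac12+\tfrac25\right)\sum_{i,j}\pi_iJ_{ij}|v_i-v_j|^2.$$
Hence $v$ is constant. ∎

**Lemma 2.5.** *There is $c=c(m,n)>0$ with the following property. Suppose that $J$ is irreducible, $0<q\le1$, and $\pi_ia_{i\beta}\ge q$ whenever $a_{i\beta}>0$ and $\beta\ne de_i$. Then no eigenvalue satisfies $0<|\lambda-1|<cq$.*

*Proof.* Let $(\lambda,x)$ be an eigenpair with $\max|x_i|=1$. Put $\delta=|\lambda-1|$ and $p=|x|^{[d]}$. By (2.1),
$$\tfrac12\sum\pi_iJ_{ij}(p_i-p_j)^2=\sum\pi_ip_i(p-Jp)_i\le\delta .$$
Since $|x^\beta|^2\le\sum_j(\beta_j/d)p_j^2$, we also have
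$$\sum\pi_ia_{i\beta}|x^\beta-\lambda x_i^d|^2=\sum\pi_ia_{i\beta}|x^\beta|^2-|\lambda|^2\sum\pi_ip_i^2\le2\delta.$$
Suppose that there is a sequence of examples with $\delta>0$ and $\delta/q\to0$. We may assume that the zero pattern is fixed and that $x\to y$. The two estimates show that every $|y_i|=1$ and that (2.4) holds. Then $(x_i/y_i)_i$ is an eigenvector for $\lambda$ and tends to $\mathbf 1$. Lemma 2.4 eventually gives $\lambda=1$, a contradiction. ∎

## 3. Counting the eigenvalues

We need one fact about Markov chains.

**Lemma 3.1.** *Let $J$ be stochastic, $0<s\le1/2$, $0<\eta\le1$, and $c_0=(\eta/3)^n$. Let $\Gamma$ be a digraph whose arcs $i\to j$ with $i\neq j$ satisfy $g_{ii}(s)J_{ij}\ge\eta$, and let $C$ be a strong component of $\Gamma$.*

1. *If an arc of $\Gamma$ leaves $C$, then $\rho(J_C)\le1-c_0s$.*
2. *If $J_C$ is stochastic, its stationary distribution satisfies $\pi_i\ge c_0s\,g_{ii}(s)$.*

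*Proof.* Consider the killed chain and an arc $i\to j$ of $\Gamma$ with $i\ne j$. An excursion from $i$ starts along this arc with probability at least $\eta/(2g_{ii})$. It is killed before returning with probability $1/g_{ii}$. Hence the chain reaches $j$ from $i$ with probability at least $\eta/(\eta+2)\ge\eta/3$. Any vertex accessible in $\Gamma$ is therefore reached with probability at least $c_0$.

For (1), start from a nonnegative left eigenvector of $J_C$ for $r=\rho(J_C)$, normalized to have sum $1$. The probability of leaving $C$ alive is
$$\sum_{k\ge1}(1-s)^kr^{k-1}(1-r)\le(1-r)/s,$$
and it is at least $c_0$. For (2), note that $\pi_i/s=\sum_{k\in C}\pi_kg_{ki}\ge c_0g_{ii}$. ∎

For $0<s\le1/2$, define the set of monomials *active at scale $s$* by
$$P(s)=\Bigl\{(i,\beta):\ a_{i\beta}\,g_{ii}(s)\ge\frac1{2n^m}\Bigr\}.$$
This set grows as $s$ decreases, and it contains a pair for each $i$. Let $\Gamma(s)$ have an arc $i\to j$ when $\beta_j>0$ for some $(i,\beta)\in P(s)$. For a closed component $C$ of $\Gamma(s)$, define $\iota_s(C)$ as we defined $\iota(C)$, using only active monomials. Put
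$$\kappa(s)=\sum_{C\text{ closed in }\Gamma(s)}(m-1)^{n-|C|}\,\iota_s(C).$$
Given $u$, this integer is computed from one $n\times n$ matrix inverse, a decomposition into strong components, and Smith normal forms.

We can now state the main theorem.

**Theorem 3.2.** *There is $K=K(m,n)>1$ such that every weakly irreducible nonnegative tensor of order $m$ and dimension $n$ satisfies*
$$\nu(s/K)\le\kappa(s)\le\nu(Ks)\qquad(0<s\le1/2).$$

*Proof.* Let $B=B_s$ be the stochastic map obtained from $F$ by replacing each inactive monomial of $F_i$ by $x_i^d$. Such diagonal monomials affect neither the components nor the lattices. By Lemma 2.3, the eigenvalue $1$ of $B_s$ has multiplicity $\kappa(s)$.

If $s'\le s$ and $0<t\le1$, the corresponding multiplicity for $(1-t)B_s+tB_{s'}$ is $\kappa(s')$. Letting $t\to0$ shows that $\kappa(s')\le\kappa(s)$.

*Step 1: comparison of the polynomials.* Let $s\le\tau\le1/2$ and $z=1-\tau$, and take all Green functions at $\tau$. Let $b_i$ be the sum of the inactive coefficients of $F_i$. There are at most $n^m$ pairs $(i,\beta)$, so
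$$\sum_ib_ig_{ii}\le1/2.$$
For $0\le t\le1$ put $F^t=(1-t)F+tB$. Its matrix is $J^t=J^*+E^t$, where $J^*$ is the contribution of the active monomials and $E^t\ge0$ has row sums $b_i$. The Green functions satisfy $g^t=g^*+zg^*E^tg^t$. Since $g^*_{ik}\le g_{kk}$ and $g^t_{li}\le g^t_{ii}$, we get $g^*_{ii}\le g^t_{ii}\le g^*_{ii}+g^t_{ii}/2$. Consequently
$$g_{ii}/2\le g^t_{ii}\le2g_{ii}.\tag{3.1}$$
Integrating Lemma 2.2 along $F^t$ gives
$$|\log\chi_F(z)-\log\chi_B(z)|\le4N\sum_ib_ig_{ii}\le2N.\tag{3.2}$$

*Step 2: comparison of the counts.* For $|\lambda|\le1$, the modulus of $1-\lambda z=\tau+z(1-\lambda)$ is within a factor $2$ of $\max(\tau,|1-\lambda|)$. The derivative of $\sum_k\log\max(\tau,|1-\lambda_k|)$ with respect to $\log\tau$ is $\nu(\tau)$. Writing $\nu_B$ for the counting function of $B$, we obtain from (3.2)
$$\Bigl|\int_s^\tau(\nu(r)-\nu_B(r))\frac{dr}r\Bigr|\le2(2N+2N\log2)<7N .$$
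Both counting functions are nondecreasing and integer valued. With $K_0=4e^{8N}$, it follows that
$$\nu(s)\le\nu_B(K_0s),\qquad\nu_B(s)\le\nu(K_0s).\tag{3.3}$$
Indeed, if $e^{8N}s\le1/2$, a failure of either inequality would make the integral up to $e^{8N}s$ at least $8N$ in modulus. Otherwise $K_0s>2$, and both right sides equal $N$.

Since $\kappa(s)\le\nu_B(s)$, the upper bound of the theorem follows.

*Step 3: the other eigenvalues of $B$.* By (3.1), Lemma 3.1 applies to the matrix of $B$ and to $\Gamma(s)$, with $\eta=1/(4dn^m)$. If $C$ is not closed, every eigenvalue of $B_C$ has modulus at most $1-c_0s$. If $C$ is closed, Lemma 2.5 applies to $B_C$ with $q=c_0s/(4n^m)$. By (2.2), there is $c_1=c_1(m,n)\in(0,1]$ such that
$$\nu_{B_s}(r)=\kappa(s)\qquad(0\le r<c_1s).\tag{3.4}$$

*Step 4: the lower bound.* Put $K_1=2K_0/c_1$. The nonempty sets $P(sK_1^{-j})$, $0\le j\le n^m$, are nested, so two consecutive ones coincide. Let their scales be $s'$ and $s''=s'/K_1$. Then $B_{s'}=B_{s''}$, and (3.3) and (3.4) give
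$$\nu(s'')\le\nu_{B_{s'}}(c_1s'/2)=\kappa(s')\le\kappa(s).$$
Taking $K=K_1^{n^m}$ proves both bounds. ∎

## 4. Convergence of the Collatz method

In this section $\mathcal A$ is weakly irreducible.

**Lemma 4.1.** *If the arcs with $\pi_iJ_{ij}\ge q>0$ form a primitive digraph on all $n$ indices, then $1-\theta\ge q/(2n^4)$.*

*Proof.* Let $Jh=\zeta h$ with $\zeta\ne1$, $|\zeta|=\theta$, and $\sum\pi_i|h_i|^2=1$. Then $\pi\cdot h=0$ and
$$\sum\pi_iJ_{ij}|h_j-\zeta h_i|^2=1-\theta^2 .$$
By Wielandt's bound, the digraph contains a walk of length $n^2$ from $1$ to each $j$. Hence
$$|h_j-\zeta^{n^2}h_1|\le n^2\sqrt{(1-\theta^2)/q}.$$
The distance in $L^2(\pi)$ from $h$ to any constant is at least $1$. Therefore $1-\theta^2\ge q/n^4$. ∎

**Theorem 4.2.** *There is $K'=K'(m,n)$ such that, for every weakly irreducible nonnegative tensor of order $m\ge3$ and dimension $n\ge2$, the number $\nu(r)$ is divisible by $m-1$ for some $r\in[0,K'(1-\theta)]$. If $m$ is odd, then*
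$$\theta\le1-\gamma_{\mathbb R}/K'.$$

*Proof.* The sum in Lemma 2.3 is divisible by $d$ whenever the digraph is not primitive. If the digraph is not strongly connected, this holds because every component is a proper subset. If it is strongly connected and periodic, put $y_i=e^{2\pi\mathrm i/d}$ on one cyclic class and $y_i=1$ elsewhere. Then $y$ satisfies (2.4) and defines a character of order $d$, so $d$ divides $\iota$. If $\theta=1$, we may therefore take $r=0$.

Let $\theta<1$. If $\Gamma(s)$ is primitive, Lemma 3.1(2) shows that its arcs satisfy $\pi_iJ_{ij}\ge c_0\eta s$, with $\eta$ as in Step 3 above. Lemma 4.1 then gives $1-\theta\ge c_2s$, where $c_2=c_0\eta/(2n^4)$. Hence $d$ divides $\kappa(s)$ whenever $s_0\le s\le1/2$, where $s_0=2(1-\theta)/c_2$.

Two consecutive numbers among $\nu(s_0K^{2j})$, $0\le j\le N$, are equal. Let $s$ be the geometric mean of the two radii. If $s\le1/2$, Theorem 3.2 gives $\nu(s)=\kappa(s)$, and we take $r=s$. Otherwise we take $r=4s$, so that $\nu(r)=N$. This proves the first assertion.

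Now let $m$ be odd, so that $\nu(r)$ is even. Enlarge the disc slightly without meeting another eigenvalue. A general tensor has $N$ distinct eigenvalues, each with one eigenline [10, section 3.3]. Approximate $F$ by such maps with positive coefficients. Eventually each has an even number of eigenvalues in the enlarged disc, including its spectral radius. Nonreal eigenvalues occur in conjugate pairs, so the disc contains a second real eigenvalue, and its eigenline is real.

Passing to a subsequence gives a real eigenpair $(\lambda,x)$ of $F$ with $|\lambda-1|\le r$. By the last assertion of Lemma 2.3, the normalized positive eigenvectors of the approximating maps tend to a multiple of $\mathbf 1$. If $x$ were also a multiple of $\mathbf 1$, the stochastic normalizations of those maps would violate Lemma 2.4. Hence $\gamma_{\mathbb R}\le r$. ∎

**Corollary 4.3.** *The conjecture of Ng, Qi, and Zhou holds for every odd $m\ge3$ and fails for every even $m$.*

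*Proof.* For odd $m$, real geometric simplicity gives $\gamma_{\mathbb R}>0$, and Theorems 4.2 and 1.2 apply. For even $m$, take $\mathcal Ax^d=(x_2^d,x_1^d)^T$. This tensor is irreducible, and $\rho=1$ is real geometrically simple because $d$ is odd. From $x^{(0)}=(1,2)^T$, the bounds equal $2^{-d}$ and $2^d$ at every step. ∎

The corollary by itself is elementary. Its positive half uses only the vector $y$ from the first paragraph of the proof of Theorem 4.2. Its negative half reflects the fact that real geometric simplicity is automatic for irreducible tensors of even order [20].

Next we obtain an explicit constant for the complex gap. Consider the game *without a sink*, played on configurations $\alpha\in\mathbb N^n$ with $n(d-1)$ chips. Its only stable configuration is $\omega=(d-1)\mathbf 1$. Let $T_\alpha$ be the number of firings needed to reach $\omega$ from $\alpha$.

**Lemma 4.4.** *If $\gamma>0$, then $\mathbb ET_\alpha\le17N^2/\gamma$ for every $\alpha$.*

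*Proof.* Let $R_\alpha(z)$ be the Grothendieck residue at the origin of $x^\alpha dx/\prod_i(x_i^d-zF_i)$. For small $z$ it is an integral over the unit torus [19]. Expanding the denominators gives
$$R_\alpha(z)=\sum_{k\in\mathbb N^n}z^{|k|}\,[x^{\omega+dk}]\,x^\alpha F^k,\qquad|z|<1,$$
where the brackets extract a coefficient and $F^k=\prod F_i^{k_i}$.

For $n$ forms of degree $d$ and a numerator of degree $n(d-1)$, the residue times the resultant is a polynomial in the coefficients of the forms [1, Theorem 1.4 and Remark 1.5]. This polynomial is homogeneous of degree $N-n$. Thus $\chi_FR_\alpha$ is a polynomial in $z$ of degree at most $N-n$.

The residue vanishes on the ideal generated by the forms. So $R_\alpha=z\sum_\beta a_{i\beta}R_{\alpha-de_i+\beta}$ whenever $\alpha_i\ge d$, and
$$R_\alpha(z)=\mathbb E[z^{T_\alpha}]\,R_\omega(z).\tag{4.1}$$

We now estimate $R_\alpha$. Choose the sink $n$ with $\pi_n\ge1/n$, set $x_n=1$, and use primes to omit the last coordinate. For $0<z\le1$ define
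$$\Lambda_z(\phi)=\sum_{k\in\mathbb N^{n-1}}z^{|k|}\,[x^{\omega'+dk}]\,\phi\prod_{i<n}F_i^{k_i}.$$
For small $t>0$, the positive vector $b=\mathbf 1+t(I-J')^{-1}\mathbf 1$ satisfies $F_i(b,1)<b_i^d$ for $i<n$. Evaluation at $b$ therefore bounds the series by a convergent geometric series.

By telescoping, $\Lambda_z$ vanishes on the ideal defining $Q_z$. By comparison of degrees, it vanishes on every stable monomial except $x^{\omega'}$. Put $\Lambda(z)=\Lambda_z(x^{\omega'})$, a positive nondecreasing function. Summing over $k_n$ and using homogeneity, we find
$$R_\alpha(z)=\Lambda(z)\,v_\alpha(z)(I-G(z))^{-1}e_{\omega'}\qquad(0<z<1),$$
where the row vector $v_\alpha(z)$ represents $x^{\alpha'}$ in $Q_z$. The row sums of $G(z)$ are at most $z$, and $R_\alpha$ has nonnegative coefficients. Hence
$$|R_\alpha(z)|\le\Lambda(1)/(1-|z|)\qquad(|z|<1).\tag{4.2}$$

Since $\gamma>0$, the proof of Lemma 2.3 shows that $1$ is a simple eigenvalue of the stochastic matrix $G(1)$. Let $\mu$ be its stationary distribution. By commutativity and uniqueness, $\mu M_\phi(1)=\mu$ for every monomial $\phi$. Taking $\phi=x^{\omega'-\xi}$ gives $\mu(\omega')\ge\mu(\xi)$ for every stable $\xi$. Thus $\mu(\omega')\ge d^{1-n}$. By (2.5),
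$$\ell:=\lim_{z\uparrow1}(1-z)R_\alpha(z)=\Lambda(1)\pi_n\mu(\omega')\ge\Lambda(1)/N,\tag{4.3}$$
and the limit is independent of $\alpha$.

It follows that $f=R_\omega-R_\alpha$ has no pole at $1$. We can write $f=p/\prod_{k\ge2}(1-\lambda_kz)$ with $\deg p\le N-1$. By (4.1), $f(1)=\ell\,\mathbb ET_\alpha$.

We finish with the classical Bernstein–Walsh argument. Put $s=\gamma/(3N)$ and $r=1-s$, so that $1/r-r\le3s$. The function $p(z)/\prod_{k\ge2}(z/r-r\bar\lambda_k)$ is holomorphic for $|z|\ge r$, including infinity, and has the same modulus as $f$ on $|z|=r$. The maximum principle and (4.2) give
$$f(1)\le\frac{2\Lambda(1)}s\prod_{k\ge2}\frac{|1/r-r\bar\lambda_k|}{|1-\lambda_k|}\le\frac{2\Lambda(1)}s\Bigl(1+\frac{3s}\gamma\Bigr)^N\le\frac{6eN\Lambda(1)}\gamma .$$
Now use (4.3) and $6e<17$. ∎

**Theorem 4.5.** *Every weakly irreducible nonnegative tensor of order $m\ge3$ and dimension $n\ge2$ satisfies*
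$$\theta\le1-\frac{\gamma}{68\,n^8(m-1)^{2n-1}}.$$

*Proof.* Assume $\gamma>0$ and put $T^*=17N^2/\gamma$. Since $d\ge2$, the vector $\omega+e_i-e_j$ is a configuration for all $i\neq j$. Let $w^{ij}$ be the row vector of expected firing counts from it. Counting chips gives
$$d\,w^{ij}(I-J)=e_i-e_j.$$
Thus $w^{ij}+w^{ji}$ is a multiple of $\pi$, and Lemma 4.4 gives $w^{ij}\le2T^*\pi$.

Let $\Gamma$ consist of the arcs $k\to l$ with $\pi_kJ_{kl}\ge q:=1/(2dn^2T^*)$. The expected number of chips sent from $k$ to $l$ is $dw^{ij}_kJ_{kl}$. The sum of these numbers over the arcs outside $\Gamma$ is less than $1$. So, for all $i\ne j$, some run from $\omega+e_i-e_j$ reaches $\omega$ using only arcs of $\Gamma$.

Suppose that no arc of $\Gamma$ leaves a nonempty proper set $S$. The number of chips in $S$ cannot decrease along such a run, which is impossible for $i\in S$ and $j\notin S$. Hence $\Gamma$ is strongly connected.

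Suppose that $\Gamma$ is periodic, and let $S$ be a cyclic class. The number of chips in $S$ is constant modulo $d$ along such a run, which is again impossible. Hence $\Gamma$ is primitive, and Lemma 4.1 gives $1-\theta\ge1/(4dn^6T^*)$. ∎

The first power of the gap is optimal in Theorems 4.2 and 4.5. Indeed, fix a positive stochastic map $F$ and consider $(1-t)x^{[d]}+tF(x)$. Its gaps are proportional to $t$, while $1-\theta\le2t$.

## 5. Examples

*Example 1.* Let $m=3$, $n=2$, $0<a\ll b\ll1$, and
$$F_1=(1-a-b)x_1^2+ax_1x_2+bx_2^2,\qquad F_2(x_1,x_2)=F_1(x_2,x_1).$$
The eigenvalues are $1$, $1-2a$, and $1-a-2b$ (twice), and $\theta=1-a-2b$. Here $g_{ii}(s)$ is of order $1/s$, which gives the following counts.

| Scale | Closed components | Indices | $\kappa(s)$ |
|---|---|---|---|
| $s\ll a$ | $\{1,2\}$ | $1$ | $1$ |
| $a\ll s\ll b$ | $\{1,2\}$ | $2$ | $2$ |
| $b\ll s$ | $\{1\},\{2\}$ | $1,1$ | $4$ |

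These agree with the spectrum. The example also shows that $\gamma$ can be much smaller than $1-\theta$.

Our second example shows that the constant in Theorem 4.5 must be exponential in $n$. Since $\gamma_{\mathbb R}\ge\gamma$, the constant in Theorem 4.2 must be at least exponential as well.

**Theorem 5.1.** *For each $m\ge3$ and infinitely many $n$, there is a positive tensor with*
$$\gamma\ge(2mn)^{-2}\qquad\text{and}\qquad\theta\ge1-e^{-n/(5m)}.$$

*Proof.* Let $L$ be a large multiple of $m$. The variables are $y_0,\dots,y_L$, then $c_1,\dots,c_{m-1}$, and finally $x_{j,l}$ for $0\le j\le d$ and $j+d\le l\le L$. Their number $n$ is at most $(m+1)L$. We call $l$ the *level* of $y_l$ and of $x_{j,l}$.

For $0\le k<m$, let $V_k$ consist of the $y_l$ with $l\equiv k\pmod m$, and add the variables $x_{j,L}$ to $V_0$. Put $S_k=|V_0|+\dots+|V_k|$, $S_{-1}=0$, and $S=S_{m-1}\le n$. Write $c_m=y_0$. Define a stochastic map by
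$$F_{y_l}=y_{l-1}^d\quad(l\ge1),\qquad F_{c_{k+1}}=\Bigl(\frac{S_{k-1}c_k+\sum_{v\in V_k}v}{S_k}\Bigr)^d\quad(0\le k<m),$$
$$F_{x_{j,j+d}}=x_{j,j+d}^{d-1}\,y_j,\qquad F_{x_{j,l+1}}=\frac1d\sum_{a=1}^dx_{j,l}^a\,y_l^{d-a}\quad(j+d\le l<L).$$
Its matrix $J$ is irreducible.

*The gap.* Put $\delta=(dn)^{-2}$. Let $\lambda$ be an eigenvalue with $|\lambda-1|\le\delta/2$, and choose $w$ with $w^d=1/\lambda$ and $|w-1|\le\delta$. An eigenvector with $y_0=0$ would vanish, so we take $y_0=1$.

Each $y_l/w^l$ is a $d$th root of unity, and $x_{j,j+d}$ equals $0$ or $w^dy_j$. By induction, $x_{j,l}/w^l$ is zero or a $d$th root of unity, and
$$x_{j,l+1}\ne0\iff x_{j,l}=y_l.\tag{5.1}$$
There are also $d$th roots of unity $\eta_1,\dots,\eta_m$ such that
$$S_kc_{k+1}=\eta_{k+1}w\Bigl(S_{k-1}c_k+\sum_{v\in V_k}v\Bigr).$$
For $v\in V_k$ of level $l$, put $t_v=l+m-k$ and $\epsilon_v=vw^{-l}\eta_{k+1}\cdots\eta_m$. Then $t_v$ is a positive multiple of $m$ with $t_v\le n$, and $c_m=1$ becomes
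$$S=\sum_v\epsilon_vw^{t_v}.$$
It follows that $|S-\sum\epsilon_v|\le2n^2\delta=2/d^2$. Each $\epsilon_v$ is zero or a $d$th root of unity, so $\epsilon_v\neq1$ would give $\operatorname{Re}(1-\epsilon_v)\ge4/d^2$. Hence all $\epsilon_v=1$.

Put $f_0(t)=S^{-1}\sum_vt^{t_v}$. For $|t-1|\le1/(2n)$, the powers $t^i$ with $0\le i<n$ have positive real part. Summing geometric series gives
$$|f_0(t)-1|\ge|t-1|.\tag{5.2}$$
Since $f_0(w)=1$, we conclude that $w=\lambda=1$.

By Lemma 2.3, no coordinate vanishes. Thus (5.1) gives $y_j=y_{j+d}$ for $0\le j\le d$. The equalities $\epsilon_v=1$ make the coordinates constant on each $V_k$, and $d\equiv-1\pmod m$. These constants are therefore all $1$. Then every $\eta_k=1$, and the eigenvector is $\mathbf 1$. By Lemma 2.3 and its proof, the eigenvalue $1$ is simple. Hence $\gamma>\delta/2$.

*The convergence factor.* Start the chain $J$ at $y_0=c_m$. It passes through the $c_k$ to a uniformly distributed $v\in\bigcup V_k$ and then descends through the levels. From $x_{j,l+1}$ it moves to $x_{j,l}$ with probability $(d+1)/(2d)\le3/4$, and otherwise to $y_l$.

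The return time $\tau$ to $y_0$ therefore equals $t_v$ unless the chain reaches some $x_{j,j+d}$. That event has probability at most $b=(3/4)^{L-2d}$. On it, $\tau=t_v-d+Y$, where $Y$ is an independent geometric variable of mean $d$. For $|t|\le1+1/n$, we have $\mathbb E|t|^Y\le3$.

Put $f(t)=\mathbb Et^\tau$ and $\zeta=e^{2\pi\mathrm i/m}$. Since $m$ divides every $t_v$,
$$|f(\zeta t)-f_0(t)|\le4eb<11b\qquad(|t|\le1+1/n).$$
For large $L$, inequality (5.2) and Rouché's theorem give a point $t$ with $|t-1|<12b$ and $f(\zeta t)=1$. Let $H$ be the hitting time of $y_0$. The vector $h_i=\mathbb E_i(\zeta t)^H$ satisfies $h=\zeta t\,Jh$, and $\zeta t\ne1$. Hence $1-\theta\le12b$. For large $L$ this is less than $e^{-n/(5m)}$, because $\log(4/3)/(m+1)>1/(5m)$.

Finally, take a convex combination of $F$ and a positive stochastic map, with a sufficiently small weight on the latter. By continuity of the two spectra, the asserted bounds hold for the resulting positive tensor. ∎

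## 6. Conclusions

For a weakly irreducible nonnegative tensor, the matrix $J$ and the lattices of active monomials determine all the distances $|1-\lambda_k/\rho|$, up to factors depending on $m$ and $n$. When the Collatz method is slow, eigenvalues gather near $\rho$ in a cluster whose size is divisible by $m-1$. For matrices this condition is empty. For $m\ge3$ it forces a second eigenvalue near $\rho$, and for odd $m$ it forces one with a real eigenvector.

The constants in Theorems 3.2 and 4.2 are not explicit, and our proof makes them at least doubly exponential in $n$. We do not know whether singly exponential constants suffice there, as they do in Theorem 4.5.

The slow mode in Theorem 5.1 is nearly periodic, so a shift of the tensor damps it. It remains open whether every eigenvalue $\zeta\ne1$ of $J$ satisfies $|1-\zeta|\ge\gamma/p(m,n)$ for some polynomial $p$.
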